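# Prime Connected Theories: Smallest Complete Families of Horn Bottom Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimber, Broda and Russo proved that Connected Theory Generalisation (CTG) extends Kernel Set Subsumption, and Kimber and Toth later proved it complete for definite programs. The completeness proofs extract a Connected Theory from the hypothesis to be learned, so they do not determine which theories a learner has to construct. This paper answers that question for any first-order Horn background theory, any ground atomic example, and any sets of permitted head and body atoms, under both entailment and subsumption. An explicit family of *Prime Theories*, whose bodies are finite if the set of body atoms is, is proved complete, and no complete family of Horn bottom theories has fewer members. With $n$ head atoms its worst-case size is exactly $n!$. The extension theorem is sharpened to an exact hierarchy for every such task. The published Induction on Failure procedure is shown to be incomplete, which refutes its authors' conjecture. A replacement lists the Prime Theories of a finite ground task. It has polynomial delay if the background is definite or the example is a permitted head, provided that boundedly many atoms defined by background rules are barred from bodies.

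**Keywords:** Inductive Logic Programming, Inverse Entailment, Connected Theories, Completeness.

## 1 Introduction

Inductive Logic Programming (ILP) systems based on *Inverse Entailment* (IE) work in two stages. From background knowledge $B$ and an example $E$ they build one or more *bottom theories*, each of which explains $E$. They then search the generalisations of these theories. Progol uses Bottom Clauses for this purpose [2], and HAIL uses Kernel Sets, in the method of Kernel Set Subsumption (KSS) [3]. Every bottom theory starts a separate search, so a system should build as few as it can without losing hypotheses.

Kimber, Broda and Russo [1] introduced *Connected Theories* as bottom theories, and proved that Connected Theory Generalisation (CTG) is sound and extends KSS. Kimber [4] then showed that, for a definite program and a ground atomic example, every correct definite hypothesis entails some Connected Theory. Toth [5] strengthened entailment to subsumption. In both proofs the Connected Theory consists of ground instances of the hypothesis itself, which a learner does not yet know. The next example shows that a learner cannot in general manage with one theory.

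*Example 1.*

$$E_1=e \qquad B_1=\{b_1\leftarrow a_1\}\cup\{b_2\leftarrow a_2\}\cup\{e\leftarrow b_1,b_2\}$$
$$H_1=\{a_1\}\cup\{a_2\leftarrow b_1\}\qquad H_1'=\{a_2\}\cup\{a_1\leftarrow b_2\}$$

♦

Both hypotheses explain $e$. The interpretation $\{a_1\}$ is a model of $H_1$, and $\{a_2\}$ is a model of $H_1'$. Any Horn theory entailed by both therefore holds in the intersection of these models, which is empty. The empty interpretation satisfies $B_1$ but not $e$, so no Horn bottom theory serves both hypotheses.

This paper determines how many bottom theories are needed, and which ones. The setting is a first-order Horn background theory, a ground atomic example, and given sets of permitted head and body atoms. Section 3 defines *Prime Theories*, which are built from the task alone by a sequence of minimal abductive steps. Three results are proved there, each for both entailment and subsumption.

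- Prime Theories form a complete family, and no complete family of Horn theories is smaller. Those with finite bodies are exactly the most specific solutions (Theorem 1).
- Each additional layer of a Connected Theory gives strictly more hypotheses up to an explicit *depth* of the task, at which CTG becomes complete (Theorem 2). KSS is the first level of this hierarchy.
- With $n$ head atoms, the worst-case number of bottom theories needed is $n!$, and it is a central multinomial coefficient when the depth is prescribed (Theorem 3).

Section 4 refutes the conjecture in [1] that the Induction on Failure (IoF) procedure is complete, and gives a complete procedure for finite ground tasks. Section 5 extends the optimality result, for subsumption and finite languages, to biases in which the permitted bodies depend on the head and are closed under union. Background material is in Sect. 2 and related work in Sect. 6.

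## 2 Background

This section fixes notation, states the learning task, and recalls CTG.

**Notation and Terminology.** All formulas are over a fixed first-order signature with at least one constant. A *theory* is a set of Horn clauses, that is, definite clauses and denials. Atoms are identified with facts, and Herbrand interpretations with sets of ground atoms. The sets of head atoms and body atoms of a theory $T$ are $T^+$ and $T^-$. The notation $H\succeq T$ means that every clause of $T$ is $\theta$-subsumed by a clause of $H$.

The symbol $\geq$ stands for a fixed one of the two orders $\models$ and $\succeq$, and $H\geq T$ is read "$H$ generalises $T$". Both orders are transitive, and $H\geq T$ implies $H\models T$. Two theories are *equivalent* if each generalises the other.

As with the Bottom Clause of [2], a ground clause in a bottom theory may have an infinite body. Clauses of background theories and hypotheses are always finite. If a hypothesis generalises $a\leftarrow S$, then it generalises $a\leftarrow S'$ for some finite $S'\subseteq S$. This is immediate for subsumption and follows from compactness for entailment.

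**Inductive Logic Programming.** A *task* consists of a Horn theory $B$, a ground atom $E$ with $B\not\models E$, and sets $A$ and $L$ of ground atoms, which may overlap and may be infinite. A *language clause* is a clause $a\leftarrow S$ with $a\in A$ and $S$ a finite subset of $L$. The task is *unbiased* if $A$ and $L$ both contain every ground atom.

Negative examples are included in $B$ as denials. A ground definite clause can be used as the example by moving its body into $B$, in which case hypotheses must be consistent with that body.

For a set $X$ of ground definite clauses, $M(X)$ denotes the least Herbrand model of $X$ together with the definite clauses of $B$. It is standard [7] that $B\cup X\models M(X)$, and that $M(X)$ is a model of $B\cup X$ whenever $B\cup X$ is consistent.

**Definition 1 (Solution).** *A Horn theory $H$ is a* solution *if $B\cup H$ is consistent and $H\geq G$ for some set $G$ of language clauses with $B\cup G\models E$. It is* most specific *if every solution that it generalises is equivalent to it.*

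By compactness $G$ can be taken finite. In an unbiased task the solutions, under either order, are all the Horn theories $H$ such that $B\cup H$ is consistent and entails $E$. To see this, take for $G$ the ground instances of the definite clauses of $H$.

**Inverse Entailment.** The next definition states what the first stage of a complete Horn IE system must produce.

**Definition 2 (Complete Family).** *A set $\mathcal F$ of Horn theories is a* complete family *if $B\cup U\models E$ for every $U\in\mathcal F$, and every solution generalises some member of $\mathcal F$.*

The members of $\mathcal F$ need not be ground, connected, or within the language.

**Definition 3 (Connected Theory [1,4]).** *A finite set $T=T_1\cup\dots\cup T_k$ of language clauses is a* $k$-layer Connected Theory *if (i) $B\cup T_1^+\cup\dots\cup T_{i-1}^+\models T_i^-$ for $1\le i\le k$, (ii) $B\cup T^+\models E$, and (iii) $B\cup T$ is consistent. The set of Horn theories that are consistent with $B$ and generalise some $k$-layer Connected Theory is denoted $CTG_k$.*

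The layers are numbered in order of derivation. The form used in [1] is recovered by replacing each layer with its union with all earlier layers and reversing the numbering. Layers may be empty, so $CTG_k\subseteq CTG_{k+1}$. Induction on the layers gives $B\cup T\models E$, which is the soundness theorem of [1]. Hence every member of $CTG_k$ is a solution.

In an unbiased task a one-layer Connected Theory is a Kernel Set consistent with $B$. Under subsumption, $CTG_1$ is then the set of hypotheses that are derivable by KSS and consistent with $B$.

## 3 Prime Theory Generalisation

This section defines Prime Theories and proves that they form a smallest complete family. It then derives the layer hierarchy and the worst-case size of the family.

A clause becomes more specific when its body grows. A most specific theory should therefore postpone each head atom until as many body atoms as possible have been derived, and at each stage assume only enough to make progress. What counts as progress depends on the order. Under entailment a hypothesis can chain its own clauses, so an assumed atom does not count as progress by itself.

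**Definition 4 (Step).** *Let $\Delta$ and $\Gamma$ be finite subsets of $A$, with $E\notin M(\Delta)$. A* witness *for $\Gamma$ at $\Delta$ is an atom of $L$ that lies in*

$$M(\Delta\cup\Gamma)\setminus M(\Delta)\ \text{ under subsumption},\qquad M(\Delta\cup\Gamma)\setminus(M(\Delta)\cup\Gamma)\ \text{ under entailment}.$$

*The set $\Gamma$ is* productive *at $\Delta$ if it has a witness or $E\in M(\Delta\cup\Gamma)$. It is a* step *at $\Delta$ if it is productive and none of its proper subsets is.*

Every productive set contains a step, and steps are non-empty. A step at $\Delta$ is disjoint from $M(\Delta)$, because deleting atoms of $M(\Delta)$ from a productive set leaves it productive.

**Definition 5 (Prime Theory).** *Let $\sigma=(\Gamma_1,\dots,\Gamma_m)$ be a sequence of finite subsets of $A$. Write $\Delta_i=\Gamma_1\cup\dots\cup\Gamma_i$ and $M_i=M(\Delta_i)$, where $\Delta_0=\emptyset$. Then $\sigma$ is a* prime sequence *if (i) $E\in M_m\setminus M_{m-1}$, (ii) each $\Gamma_i$ is a step at $\Delta_{i-1}$, and (iii) $B\cup\Delta_m$ is consistent. Its* Prime Theory *is*

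$$T_\sigma=\{\,a\leftarrow L\cap M_{i-1}\mid 1\le i\le m,\ a\in\Gamma_i\,\}.$$

*The* depth *of the task is the supremum of the lengths of its prime sequences, or $0$ if there are none.*

A *shortening* of $T_\sigma$ is a theory obtained from it by deleting zero or more atoms from each body.

**Lemma 1 (Soundness).** *If $T$ is a shortening of $T_\sigma$, then $B\cup T$ is consistent and entails $E$. If its bodies are finite, then $T$ is an $m$-layer Connected Theory and a solution.*

*Proof.* Every head of $T$ is in $\Delta_m$, so $\Delta_m\models T$ and $B\cup T$ is consistent. The bodies of the clauses with heads in $\Gamma_i$ lie in $M_{i-1}$, so they follow from $B\cup\Delta_{i-1}$. By induction $B\cup T\models\Delta_i$ for every $i$, and hence $B\cup T\models E$. For the last claim, let layer $i$ consist of the clauses with heads in $\Gamma_i$. □

The lower bounds use one particular shortening. For each prime sequence $\sigma$ and each $i<m$, fix a witness $z_i$ for $\Gamma_i$ at $\Delta_{i-1}$. One exists because $E\notin M_i$. The *skeleton* of $\sigma$ is

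$$W_\sigma=\Gamma_1\cup\{\,a\leftarrow z_{i-1}\mid 2\le i\le m,\ a\in\Gamma_i\,\}.$$

It is a solution by Lemma 1. Since $\Delta_{j-1}\subseteq M_{j-1}$, Definition 4 gives, for $1\le i\le j<m$,

$$z_j\notin M_{i-1},\quad\text{and under entailment also } z_j\notin\Delta_i. \tag{1}$$

**Lemma 2 (Blocking).** *Let $\sigma$ be a prime sequence and $1\le i\le m$. Let $W$ be a ground definite theory in which every clause with head outside $\Delta_i$ has one of $z_i,\dots,z_{m-1}$ in its body. Let $X$ be a set of ground atoms containing none of $z_i,\dots,z_{m-1}$. If $W$ generalises a ground Horn clause $D$ whose body lies in $X$, then $D$ has a head, and the head lies in $X\cup\Delta_i$.*

*Proof.* Under subsumption, some clause of $W$ is contained in $D$. Its body lies in $X$, so its head is in $\Delta_i$, and this is also the head of $D$.

Under entailment, (1) shows that $X\cup\Delta_i$ contains none of $z_i,\dots,z_{m-1}$. In this interpretation every clause of $W$ therefore has a true head or a false body. So it is a model of $W$, hence of $D$, and it makes the body of $D$ true. □

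The next lemma extends the argument of Example 1 to any two prime sequences.

**Lemma 3 (Separation).** *Let $\sigma$ and $\tau$ be distinct prime sequences, and let $U$ be any Horn theory with $W_\sigma\geq U$ and $W_\tau\geq U$. Then $B\cup U\not\models E$.*

*Proof.* A prime sequence ends as soon as $E$ is derived, so neither sequence is a prefix of the other. Let $i$ be the first position at which they differ, with steps $\Gamma_i$ in $\sigma$ and $\Gamma_i'$ in $\tau$. The sequences share $\Delta_{i-1}$ and $M_{i-1}$. Put

$$\Gamma=\Gamma_i\cap\Gamma_i',\qquad N=M(\Delta_{i-1}\cup\Gamma).$$

Distinct steps at $\Delta_{i-1}$ are incomparable under inclusion. So $\Gamma$ is a proper subset of a step, and is not productive. Hence $E\notin N$. Also $L\cap N$ is contained in $M_{i-1}$ under subsumption, and in $M_{i-1}\cup\Gamma$ under entailment. By (1), $N$ contains no chosen witness of index at least $i$ of either sequence. Moreover $N$ is a model of $B$, since $B\cup\Delta_{i-1}\cup\Gamma$ is consistent.

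Let $D$ be a ground instance of a clause of $U$, with body in $N$. Both skeletons generalise $D$. Lemma 2, applied to each with $X=N$, shows that $D$ has a head in

$$(N\cup\Gamma_i)\cap(N\cup\Gamma_i')=N\cup\Gamma=N.$$

Thus $N$ is a model of $B\cup U$ in which $E$ is false. □

**Theorem 1 (Optimal Completeness).** *The following hold for every task, under entailment and under subsumption.*

*(i) The Prime Theories form a complete family, and distinct prime sequences give inequivalent theories.*

*(ii) Every complete family has at least as many members as there are Prime Theories. This remains true if the family is only required to cover the finite ground solutions with at most one body atom per clause.*

*(iii) Up to equivalence, the most specific solutions are exactly the Prime Theories with finite bodies.*

*Proof.* Part (i). Every Prime Theory explains $E$, by Lemma 1. Let $H$ be a solution, and take a finite $G$ as in Definition 1. Then $B\cup G$ is consistent. Steps are chosen one at a time so that, after $i$ of them,

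$$\Delta_i\subseteq G^+,\qquad B\cup G\models\Delta_i,\qquad G\geq(a\leftarrow L\cap M_{j-1})\ \text{ for all } j\le i \text{ and } a\in\Gamma_j. \tag{2}$$

This is trivial for $i=0$. Suppose that (2) holds and $E\notin M_i$, and let

$$\Gamma=\{\,a\in G^+\mid G\geq(a\leftarrow L\cap M_i)\,\},\qquad N=M(\Delta_i\cup\Gamma).$$

Since $B\cup G\models M_i$, also $B\cup G\models\Gamma$. So $B\cup\Delta_i\cup\Gamma$ is consistent and $N$ is a model of $B$.

Assume that $\Gamma$ is not productive at $\Delta_i$, so that in particular $E\notin N$. Consider a clause $a\leftarrow S$ of $G$ with $S\subseteq N$.

- Under subsumption, $S\subseteq L\cap M_i$, so $a\in\Gamma$.
- Under entailment, $S\subseteq(L\cap M_i)\cup\Gamma$. Every atom of $S$ then follows from $G\cup(L\cap M_i)$. Hence so does $a$, and again $a\in\Gamma$.

Thus $N$ is a model of $B\cup G$ without $E$, which is a contradiction. Therefore $\Gamma$ contains a step $\Gamma_{i+1}$, and this step preserves (2).

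The steps are non-empty, pairwise disjoint subsets of the finite set $G^+$, so the construction reaches some $m$ with $E\in M_m$. By (2), $B\cup\Delta_m$ is consistent. The resulting sequence $\sigma$ is prime, and $H\geq G\geq T_\sigma$.

Next suppose that $T_\sigma\geq T_\tau$. Then both $W_\sigma$ and $W_\tau$ generalise $T_\tau$, which explains $E$. Lemma 3 gives

$$T_\sigma\geq T_\tau\ \Longrightarrow\ \sigma=\tau. \tag{3}$$

Part (ii). Each skeleton $W_\sigma$ is a finite ground solution with at most one body atom per clause, so it generalises some member $U_\sigma$ of the family. By Lemma 3 the map $\sigma\mapsto U_\sigma$ is injective.

Part (iii). If $T_\sigma$ has finite bodies, it is a solution. Let it generalise a solution $H$. By (i), $H\geq T_\tau$ for some $\tau$, and (3) gives $\tau=\sigma$. So $H$ is equivalent to $T_\sigma$.

Conversely, let $H$ be most specific, and take $\sigma$ with $H\geq T_\sigma$. If $L\cap M_{m-1}$ is finite, then all bodies of $T_\sigma$ are finite. In that case $T_\sigma$ is a solution, and so is equivalent to $H$.

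Suppose instead that $L\cap M_{m-1}$ is infinite. The theory $H$ generalises a shortening $T'$ of $T_\sigma$ with finite bodies. Choose $y\in L\cap M_{m-1}$ not occurring in $T'$. Obtain $T''$ by adding $y$ to the body of each clause with head in $\Gamma_m$. Then $T''$ is a solution by Lemma 1, and $H\geq T'\geq T''$. Since $H$ is most specific, $T''\geq H\geq T'$. However, $M_{m-1}\setminus\{y\}$ contains $\Delta_{m-1}$ and every body of $T'$, and is disjoint from $\Gamma_m$. It therefore satisfies $T''$ and falsifies $T'$, which is a contradiction. □

When $L$ is finite, part (iii) also gives uniqueness. Any complete family consisting of solutions must contain an equivalent of every Prime Theory.

*Example 2.* In Example 2 of [1], $E=x$, $A=\{x,u,v,w\}$, $L=\{p,a,b\}$ and

$$B=\{a\leftarrow u,v\}\cup\{b\leftarrow v,w\}\cup\{p\}.$$

The steps at $\emptyset$ are $\{x\}$, $\{u,v\}$ and $\{v,w\}$. Table 1 lists all prime sequences. Their Prime Theories are the five theories tabulated in [1]. By Theorem 1, no four Horn theories form a complete family for this task. ♦

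**Table 1.** The prime sequences of Example 2, numbered as the theories in [1]

| Theory | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\Gamma_1$ | $x$ | $u,v$ | $v,w$ | $v,w$ | $u,v$ |
| $\Gamma_2$ | | $x$ | $x$ | $u$ | $w$ |
| $\Gamma_3$ | | | | $x$ | $x$ |

The extension theorem of [1] separates CTG from KSS on one task. Prime sequences decide, for every task and every number of layers, whether a further layer adds hypotheses.

**Theorem 2 (Layer Hierarchy).** *Let a task have depth $d$, possibly infinite, under either order, and let $k\ge1$. If $k<d$ then $CTG_k\subsetneq CTG_{k+1}$. If $k\ge d$ then $CTG_k$ is the set of all solutions.*

*Proof.* Let $k\ge d$. By Theorem 1, any solution generalises some $T_\sigma$, and hence a shortening of it with finite bodies. By Lemma 1 this shortening is a Connected Theory with at most $k$ layers.

Let $k<d$, and take a prime sequence of length $m>k$. Define

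$$W=\Gamma_1\cup\{\,a\leftarrow z_{\min(j-1,k)}\mid 2\le j\le m,\ a\in\Gamma_j\,\}.$$

This is a shortening of $T_\sigma$. It is a $(k+1)$-layer Connected Theory whose layers have the head sets $\Gamma_1,\dots,\Gamma_k$ and $\Delta_m\setminus\Delta_k$. Hence $W\in CTG_{k+1}$.

Suppose that $W$ generalises a $k$-layer Connected Theory $T=T_1\cup\dots\cup T_k$. The claim is that $T_1^+\cup\dots\cup T_i^+\subseteq M_i$ for $0\le i\le k$. It is trivial for $i=0$. If it holds for $i-1$, then $M_{i-1}$ is a model of $B\cup T_1^+\cup\dots\cup T_{i-1}^+$, so $T_i^-\subseteq M_{i-1}$. Because $i\le k$, and by (1), Lemma 2 applies to $W$ with $X=M_{i-1}$. It gives $T_i^+\subseteq M_{i-1}\cup\Delta_i\subseteq M_i$, which proves the claim.

Thus $M_k$ is a model of $B\cup T^+$. But $E\notin M_k$, contrary to Definition 3. So $W\notin CTG_k$. □

**Corollary 1 (When CTG Extends KSS).** *In an unbiased task, CTG derives a hypothesis that is consistent with $B$ and not derivable by KSS if and only if there is a ground atom $a$ such that $B\not\models a$, $B\cup\{a\}\not\models E$, and $B\cup\{a,E\}$ is consistent.*

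*Proof.* By soundness, Theorem 1(i) and Lemma 1, the hypotheses derivable by CTG and consistent with $B$ are the solutions. By Theorem 2 they strictly include those of KSS exactly when the depth under subsumption is at least two. In an unbiased task the steps at $\Delta$ under subsumption are the singletons outside $M(\Delta)$. So the first step of a prime sequence of length at least two supplies the atom $a$. Conversely, given $a$, the sequence $(\{a\},\{E\})$ is prime. □

*Example 3 (Yamamoto [6]).* Let $B$ consist of $even(0)$, $even(s(X))\leftarrow odd(X)$, and the denials $\leftarrow odd(0)$ and $\leftarrow odd(s^2(0))$. Let $E=odd(s^3(0))$, and let $A$ and $L$ be the ground $odd$ and $even$ atoms respectively. Every step is a single new atom $odd(s^j(0))$. Prime sequences therefore correspond to the lists of distinct natural numbers that avoid $0$ and $2$ and end in $3$. The list $(3)$ gives the Bottom Clause. The list $(1,3)$ gives the theory computed in [1], apart from its equality literals. The depth is infinite, so every level of the hierarchy is strict on this one task. ♦

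The size of the family is bounded by adapting Lubell's permutation argument [8]. The bound has the form found by Meshalkin for families of ordered partitions [9].

**Theorem 3 (Number of Bottom Theories).** *Let $1\le d\le n$, and write $n=n_0+\dots+n_d$ with non-negative integers that differ by at most one. Under either order, among tasks with $|A|=n$ and depth $d$, the greatest size of a smallest complete family is*

$$\frac{n!}{n_0!\,n_1!\cdots n_d!}.$$

*Over all depths it is $n!$, and this is attained by a propositional definite background theory with $O(n)$ literals.*

*Proof.* By Theorem 1 it suffices to count prime sequences. Say that an ordering of $A$ *agrees* with $\sigma$ if it lists $\Gamma_1$ first, then $\Gamma_2$, and so on, with $A\setminus\Delta_m$ last. An ordering agrees with at most one prime sequence, because $\Gamma_i$ must be the shortest productive initial segment of what follows $\Delta_{i-1}$.

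The number of orderings that agree with $\sigma$ is $|\Gamma_1|!\cdots|\Gamma_m|!\,(n-|\Delta_m|)!$. After padding with zeros, this is a product of $d+1$ factorials whose arguments sum to $n$. Such a product is least for the balanced split, since $(x-1)!\,(y+1)!<x!\,y!$ when $x\ge y+2$. There are $n!$ orderings, and the upper bound follows.

For equality, number the parts so that $n_1,\dots,n_d\ge1$. Take new atoms $b_1,\dots,b_d$, with $E=b_d$ and $L=\{b_1,\dots,b_{d-1}\}$. Let $B$ contain $b_j\leftarrow S$ for every $j$ and every $S\subseteq A$ of size $n_1+\dots+n_j$. The prime sequences are exactly the sequences of disjoint subsets of $A$ of sizes $n_1,\dots,n_d$.

Finally, let $A=\{a_1,\dots,a_n\}$ and $L=\{b_1,\dots,b_n\}$, let $E$ be a new atom, and let $B$ consist of the clauses $b_i\leftarrow a_i$ and $E\leftarrow b_1,\dots,b_n$. The prime sequences are the $n!$ orderings of $A$. □

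## 4 Computing Prime Theories

This section shows that the IoF procedure can miss necessary bottom theories, and then gives a procedure that misses none on finite ground tasks.

It is conjectured in [1, Sect. 6] that IoF is complete with respect to CTG. The procedure [1, Figs. 1 and 2] chooses an abductive explanation of the seed example and a set $A_{aux}$ of available abducibles. It then *saturates* each atom of the explanation to produce a theory $T_\perp$. Only the following properties of saturation are needed.

- **(S1)** While the clause for a head $\alpha$ is being built, $\alpha$ is unavailable, both for that clause and in the recursive calls made from it.
- **(S2)** A permitted atom $\beta$ is added to the body if and only if it has a consistent explanation from the available abducibles and is not in $E_{sec}$. The set $E_{sec}$ holds the seed and the secondary examples on the current branch.
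- **(S3)** If the explanation of $\beta$ is non-empty, its atoms are saturated recursively, with $\beta$ added to $E_{sec}$, before the current clause is finished. An atom is skipped only if a clause for it has already been finished. Every clause that is started ends up in $T_\perp$.

*Example 4.* The head predicates are $e,u,v,w$ and the body predicates are $p,q,r$. Each is declared with a single input argument, and all constants have the same type.

$$B_4=\{\,p(c)\leftarrow\alpha(c),\ \ q(c)\leftarrow\alpha(c)\mid\alpha\in\{u,v,w\}\,\}\cup\{r(c)\leftarrow v(c),w(c)\}\cup\{p(c_1),\,q(c_2),\,p(c_3),\,q(c_3)\}$$
$$E_4=e(c)\qquad E_{neg}=\{v(c_1),\,w(c_1),\,v(c_2),\,w(c_2),\,e(c_3)\}$$
$$H_4=\{u(X)\}\cup\{v(X)\leftarrow p(X),q(X)\}\cup\{w(X)\leftarrow p(X),q(X)\}\cup\{e(X)\leftarrow r(X)\}$$

♦

**Theorem 4 (Incompleteness of IoF).** *In Example 4, the constant-free hypothesis $H_4$ is derivable by CTG and covers no negative example. However, for every choice of $A_{aux}$ and every order of execution of the loops in the procedure of [1], each constant-free Horn theory that entails the computed $T_\perp$ covers a negative example.*

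*Proof.* The instances of $H_4$ at $c$ form a Connected Theory whose layers have the heads $\{u(c)\}$, $\{v(c),w(c)\}$ and $\{e(c)\}$. In the least model of $B_4\cup H_4$ the atoms $q(c_1)$, $p(c_2)$ and $r(c_3)$ are false, so no negative example is covered.

Every atom considered during saturation has the argument $c$, which is omitted below. The root clause has head $e$. Consistency checks never fail, because the negative examples concern other constants.

Suppose that a constant-free $H$ entails $T_\perp$ and covers no negative example. Since $c$ does not occur in $H$, the theory $H$ also entails each clause of $T_\perp$ with $c$ replaced by any $c_i$. This has two consequences.

(a) The root clause has $r$ in its body, since otherwise $e(c_3)$ is covered. Hence $v,w\in A_{aux}$.

(b) Every clause with head $v$ or $w$ has both $p$ and $q$ in its body. Indeed, by (S1) and (S2) its body does not contain $r$. If it also lacked $q$ or $p$, then a negative example at $c_1$ or $c_2$ respectively would be covered.

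Consider the first clause to be finished. Until then no atom is skipped. None of $p,q,r$ follows from $B_4$ alone, so by (S3) adding a body atom to this clause would cause another clause to be finished earlier. The clause is therefore a fact, and by (a) and (b) its head is $u$.

Let $e=\alpha_0,\alpha_1,\dots,\alpha_k=u$ be the heads on its branch, and let $\beta_i$ be the secondary example through which $\alpha_i$ was reached. The $\alpha_i$ are distinct by (S1), and the $\beta_i$ are distinct by (S2). For $0<i<k$, the head $\alpha_i$ is $v$ or $w$, and its body excludes $\beta_1,\dots,\beta_i$. By (b) this forces $i=1$ and $\beta_1=r$. Hence either $k=1$, or $k=2$ and $\beta_1=r$.

In both cases, while $u$ is being saturated, at least one of $p,q$ is outside $E_{sec}$ and at least one of $v,w$ is available. By (S2) the clause for $u$ receives a body atom, which is a contradiction. □

In Example 4, $H_4$ generalises the Prime Theory of the sequence $(\{u\},\{v,w\},\{e\})$. The procedure in Fig. 1 finds such theories by working forwards from the background knowledge. Call $\Delta\subseteq A$ *viable* if it is contained in some $\Delta'\subseteq A$ such that $B\cup\Delta'$ is consistent and entails $E$. The first call is $Prime(\emptyset,\emptyset)$.

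```
Begin Prime
  given Δ, T
  if E ∈ M(Δ)
    output T
  else for each step Γ at Δ such that Δ ∪ Γ is viable
    Prime(Δ ∪ Γ, T ∪ {a ← L ∩ M(Δ) | a ∈ Γ})
End Prime
```

**Fig. 1.** The Prime algorithm

A task is *finite ground* if $B$ is finite and ground and $A$ and $L$ are finite. An atom is *hidden* if it lies outside $L\cup\{E\}$ and is the head of a clause of $B$ with a non-empty body.

**Theorem 5 (Enumeration).** *On a finite ground task, under either order, Prime outputs every Prime Theory exactly once and nothing else. Suppose that the task has size $s$ and $h$ hidden atoms, and that $B$ is definite or $E\in A$. Then the time before the first output, between outputs, and after the last output is $s^{O(h+1)}$.*

*Proof.* Every $\Delta_i$ of a prime sequence is viable, and every viable set is consistent with $B$. So the branches that produce an output are exactly the prime sequences, and their outputs are distinct by (3). The recursion has depth at most $|A|$.

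Let $\Delta$ be viable by virtue of $\Delta'$, with $E\notin M(\Delta)$. Then $\Delta'\setminus\Delta$ is productive, so it contains a step $\Gamma$, and $\Delta\cup\Gamma$ is viable. Thus every recursive call leads to an output, and it suffices to bound the work within one call.

Least models of finite ground theories are computable in polynomial time. If $B$ is definite, a set is viable exactly when $E\in M(A)$. If $E\in A$, then $\Delta$ is viable exactly when $B\cup\Delta\cup\{E\}$ is consistent. Both tests are polynomial, as is the test for productivity.

It remains to list the steps at $\Delta$. The claim is that each step $\Gamma$ is a singleton or has the form

$$(S_1\cup\dots\cup S_t)\setminus\bigl(M(\Delta)\cup\{b_1,\dots,b_t\}\bigr) \tag{4}$$

for some $t\le h+1$ clauses $b_j\leftarrow S_j$ of $B$.

If $E\in\Gamma$, or if the order is subsumption and $\Gamma$ meets $L$, then minimality makes $\Gamma$ a singleton. Otherwise some atom of $L\cup\{E\}$ lies in $M(\Delta\cup\Gamma)\setminus(M(\Delta)\cup\Gamma)$. Apply clauses of $B$ to $M(\Delta)\cup\Gamma$, deriving one new atom at a time, and stop at the first new atom in $L\cup\{E\}$. Let $b_j\leftarrow S_j$, for $1\le j\le t$, be the clauses used. The atoms $b_1,\dots,b_{t-1}$ are distinct and hidden, so $t\le h+1$.

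The set $\Gamma'$ given by (4) equals $\Gamma\cap(S_1\cup\dots\cup S_t)$. The same clauses therefore derive $b_t$ from $M(\Delta)\cup\Gamma'$. Since $b_t\notin M(\Delta)\cup\Gamma'$, the set $\Gamma'$ is productive. Hence $\Gamma'=\Gamma$, which proves the claim.

There are $s^{O(h+1)}$ candidates of these two forms. Every productive set contains a step, so the steps are the inclusion-minimal ones among the candidates that are productive subsets of $A$. They can be found by pairwise comparison in time $s^{O(h+1)}$. □

In particular, the most specific solutions of an unbiased task over a finite propositional signature can be listed with polynomial delay, since there $h=0$ and $E\in A$.

Unless P = NP, neither condition for polynomial delay can simply be dropped. This follows from the usual reductions for Horn abduction [10,11]. Given a CNF formula $\varphi$ with variables $x_1,\dots,x_n$ and $l\ge1$ clauses, let $A=\{t_1,f_1,\dots,t_n,f_n\}$. Let $B$ contain $E\leftarrow g_1,\dots,g_l$, together with $g_j\leftarrow t_i$ if $x_i$ is a literal of clause $j$, and $g_j\leftarrow f_i$ if $\neg x_i$ is.

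- Add the denials $\leftarrow t_i,f_i$ and take $L=\{g_1,\dots,g_l\}$. Then $h=0$, and a Prime Theory exists exactly when $\varphi$ is satisfiable.
- Alternatively, add the clauses $E\leftarrow t_i,f_i$ and take $L=\emptyset$. Then $B$ is definite and the Prime Theories are the minimal abductive explanations. These are just the $n$ pairs $\{t_i,f_i\}$ exactly when $\varphi$ is unsatisfiable.

In either case, enumeration with polynomial delay would decide satisfiability in polynomial time.

## 5 Mode Declarations

Under mode declarations [2], the permitted bodies can depend on the head. This section shows that a smallest complete family can still be described when the order is subsumption.

Let the language clauses now be any finite set $\mathcal L$ of ground definite clauses that is *union closed*: if it contains $a\leftarrow S$ and $a\leftarrow S'$, then it contains $a\leftarrow S\cup S'$. Definitions 1 and 2 apply unchanged. Mode declarations over a finite pool of ground atoms give such a language if each head matches one declaration and recall and body length are unrestricted. The reason is that concatenating two bodies keeps every input term supplied by the head or by an earlier atom.

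**Definition 6 (Tight Theory).** *A theory $T\subseteq\mathcal L$ is* tight *if $B\cup T$ is consistent and entails $E$, and each clause $C=(a\leftarrow S)$ of $T$ satisfies the following, where $N_C=M(T\setminus\{C\})$: (i) $E\notin N_C$, and (ii) $S'\subseteq S$ for every clause $a\leftarrow S'$ of $\mathcal L$ with $S'\subseteq N_C$.*

Thus every clause is needed, and is saturated with respect to the background knowledge and the other clauses.

**Theorem 6 (Optimal Completeness for Union-Closed Languages).** *For a finite union-closed language under subsumption, the tight theories form a complete family, and no complete family has fewer members.*

*Proof.* Let $H$ be a solution. Among the theories $T\subseteq\mathcal L$ with $H\succeq T$ and $B\cup T\models E$, choose one with fewest clauses and, subject to that, with the greatest total body size. Then $B\cup T$ is consistent.

Let $C=(a\leftarrow S)\in T$. The choice of $T$ gives $E\notin N_C$. As $N_C$ is a model of $B\cup(T\setminus\{C\})$, it must falsify $C$, so $S\subseteq N_C$. Now let $a\leftarrow S'$ be in $\mathcal L$ with $S'\subseteq N_C$, and replace $C$ by $a\leftarrow S\cup S'$. The new theory lies in $\mathcal L$ and is subsumed by $H$. Together with $B$ it entails $N_C$, hence $a$, hence $C$, and hence $E$. The choice of $T$ forces $S'\subseteq S$. So $T$ is tight, which proves completeness.

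Tight theories are solutions, so each subsumes a member of any complete family. Suppose that tight theories $T$ and $T'$ subsume the same member $U$, and let $C=(a\leftarrow S)\in T$. The interpretation $N_C$ is a model of $B$ without $E$, so it falsifies a ground instance $D$ of a clause of $U$.

Both $T$ and $T'$ contain a clause that subsumes $D$, and both clauses are false in $N_C$. The first must be $C$, so $D$ has head $a$. The second is therefore $a\leftarrow S'$ with $S'\subseteq N_C$, and Definition 6 gives $S'\subseteq S$. Hence $T'\succeq T$, and by symmetry $T\succeq T'$. By condition (i), no clause of a tight theory subsumes another of its clauses, so $T=T'$. □

## 6 Related Work and Conclusion

This section compares the results with earlier work and states their limits.

Connected Theories, their soundness and their comparison with KSS are due to Kimber, Broda and Russo [1], who also observed that a task can have several most specific theories. Completeness of the class of all Connected Theories for definite programs is due to Kimber [4, Theorem 4.6] for entailment and to Toth [5, Theorem 12] for subsumption. Theorem 1 implies both results. It replaces that class with an explicit family, and proves a matching lower bound against arbitrary Horn bottom theories. Theorem 4 does not conflict with [5], which asserts that a suitable Connected Theory exists and does not address whether saturation produces it. Theorem 4 concerns the procedure as published in [1].

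CF-Induction [12] and the inverse subsumption method of Yamamoto, Inoue and Iwanuma [13] are complete in full clausal logic. Their bottom theories need not be Horn, so the lower bounds here do not apply to them.

For an unbiased propositional task with definite $B$, the most specific solutions under entailment are the Horn cores of the complement of $B\cup\{\leftarrow E\}$, that is, the weakest Horn theories inconsistent with it. Eiter, Ibaraki and Makino study cores of differences of propositional Horn theories [14], and the nested bodies of a Prime Theory resemble their description of double Horn functions [15]. The proof of Theorem 1(ii) is a fooling-set argument, of the kind used in communication complexity, and rests on the classical closure of Horn models under intersection.

In summary, for a Horn background theory, a ground atomic example and given sets of head and body atoms, Prime Theories form a complete family of the least possible size. The lengths of their sequences determine exactly how far CTG extends KSS. This paper does not determine the smallest complete family under entailment when the permitted bodies depend on the head, or when only constant-free hypotheses have to be covered.
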